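# Random Complex and Real Networks with Two Split-Activation Layers Coincide on up to $\sqrt{8n\log n}$ Orthogonal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Xie, Jiang and Zhou showed that a complex-valued multi-layer perceptron with a split activation has the same infinite-width neural tangent kernel as a real one. We ask how far this can be strengthened. Call a complex network of width $n$ and a real network of width $2n$ *exactly equivalent* on a data set if their Gaussian weights can be coupled so that, with probability tending to one, all pre-activations agree after relabeling the neurons.

On $N=o(\sqrt n/\log n)$ real inputs, we prove exact equivalence at initialization for every split activation and fixed depth. With two or more hidden layers, it fails on real inputs once the first-layer features have rank $(1+\varepsilon)\sqrt{8n\log n}$. The constant is sharp: for two hidden layers, normalized orthogonal inputs and any nonconstant activation of at most linear growth, the best coupling probability drops from one to zero at $N=\sqrt{8n\log n}$. For Lipschitz activations, losses with at most linearly growing derivative and fixed real inputs, exact equivalence also survives a fixed number of training steps if the hidden matrix products carry Gaussian noise. One noiseless backward pass can destroy it.

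## 1 Introduction

Complex-valued neural networks are used in vision and signal processing, usually with a *split* activation that acts separately on the real and imaginary parts [Nitta, 1997, Trabelsi et al., 2018]. Such a network is a real network whose neurons come in pairs with tied weights. Tan et al. [2022] proved that the ties leave no trace in the infinite-width neural tangent kernel (NTK) of a multi-layer perceptron (MLP). Under real-valued backpropagation, complex and real MLPs therefore have the same limiting dynamics.

However, that theorem compares outputs only, in a limit, on a fixed set of inputs. A complex hidden layer has half the parameters of its real counterpart, so the agreement must end somewhere. Can a finite complex network agree with a real one in every neuron? If so, on how many inputs?

In this paper, we answer these questions by treating the pairing of the neurons as a hidden perfect matching. The agreement can be made exact, although it ends long before the data could exhaust the roughly $n^2$ parameters.

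**Our contributions.**

- First, we bound the total variation distance between the unlabeled pre-activations of the two networks at initialization. On $N$ real inputs it is at most $C^LN^2\log^2 n/n$, for $L$ hidden layers and any measurable split activation.
- Second, we show that the equivalence on real inputs cannot be extended past $(1+o(1))\sqrt{8n\log n}$ linearly independent first-layer features when $L\ge2$. Our main theorem shows that this limit is attained for $L=2$ and normalized orthogonal inputs, with the same constant for $\mathbb C$ReLU, $\mathbb C$tanh and $\mathbb C$Sigmoid.
- Finally, for Lipschitz activations and fixed real inputs, we extend exact equivalence to a fixed number of noisy backpropagation steps, and show that the noise is needed.

**Organization.** Section 2 introduces the networks and exact equivalence. Section 3 treats any depth. Section 4 gives the lower bound, the sharp threshold and the result on training. Sections 5 and 6 discuss related work and conclude. The appendices contain the proofs.

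## 2 Preliminaries

### 2.1 Complex-valued neural networks

Let $m=2n$, $m_0=2d$, and $m_l=m$ for $l\ge1$. Identify inputs $z_1,\dots,z_N\in\mathbb C^d$ with the columns $x_a=(\Re z_a,\Im z_a)$ of $H_0\in\mathbb R^{m_0\times N}$. Both networks compute
$$U_l=W_lH_{l-1},\qquad H_l=\sigma(U_l)\quad(1\le l\le L),\qquad f=w^\top H_L/\sqrt m ,$$
where the measurable function $\sigma$ acts entrywise and $w\sim\mathcal N(0,\tau I_m)$.

In the *real network*, $W_l$ has independent $\mathcal N(0,\tau/m_{l-1})$ entries. In the *complex network*,
$$W_l=\begin{pmatrix}A_l&-B_l\\ B_l&A_l\end{pmatrix},$$
where $A_l,B_l$ have independent entries with that law. This is the complex MLP of Tan et al. [2022] with activation $\sigma(\Re z)+i\sigma(\Im z)$ and $\tau=2\sigma_A^2=2\sigma_B^2>0$.

### 2.2 Pairings and exact equivalence

A *pairing* $J$ is a partition of $[m]$ into $n$ ordered pairs. We identify it with the matrix $\sum_{(i,j)\in J}(e_ie_j^\top-e_je_i^\top)$. There are $m!/n!=e^{(1+o(1))n\log n}$ pairings.

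We relabel the $m$ neurons of each hidden layer uniformly at random. This does not change the law of the real network. The complex network acquires independent uniform pairings $J_1,\dots,J_L$ with $J_lW_l=W_lJ_{l-1}$, where $J_0$ consists of the pairs $(i,d+i)$.

**Definition 1 (Exact equivalence)** *The* record *of a network is $(U_1,\dots,U_L,w)$ after relabeling. Let $D_n$ be the total variation distance between the laws of the complex and real records. The networks are* exactly equivalent *if $D_n\to0$.*

By maximal coupling, $1-D_n$ is the largest probability with which the two networks can agree in every neuron up to relabeling. On that event their outputs are equal, and remain equal under gradient training of the readout for any length of time.

Let $P_l$ be the orthogonal projector onto the column span of $H_l$, and put
$$\omega_l=\|P_lJ_lP_l\|_F .$$
Since $x_a^\top J_0x_b=\Im(z_a^*z_b)$, we have $\omega_0=0$ exactly when the Gram matrix of the inputs is real. In particular, $\omega_0=0$ for real inputs.

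## 3 Exact equivalence at any depth

The first result needs no assumption on the activation or on the conditioning of the data.

**Theorem 2** *There is an absolute constant $C$ such that, for all $n\ge2$, all depths, all measurable $\sigma$ and all inputs,*
$$D_n\le C^L\Big(\omega_0^2+\frac{N^2}{n}\Big)\log^2n .$$

**Corollary 3** *For fixed inputs and fixed depth, the networks are exactly equivalent if and only if the Gram matrix of the inputs is real.*

The proofs are in Appendix B. Theorem 2 also covers high-dimensional complex data. Independent standard complex Gaussian inputs with $N\le 2d$ have $\mathbb E\omega_0^2=N(N-1)/(2d-1)$. Hence $\mathbb ED_n\to0$ at fixed depth when $N\log n=o(\min\{\sqrt d,\sqrt n\})$.

The mechanism is a cancellation. For fixed $N$, paired neurons after the first layer typically have correlations of order $n^{-1/2}$, which $n$ known pairs would reveal with constant advantage. Their cross-covariance is antisymmetric, so its first-order effect vanishes once the order within each pair is forgotten.

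## 4 Limits of the equivalence between complex and real networks

### 4.1 A sharp threshold in the number of inputs

We first give a lower bound that applies to every split activation.

**Theorem 4** *Let $L\ge2$, $\omega_0=0$ and $\varepsilon>0$. If $\operatorname{rank}H_1\ge\sqrt{(8+\varepsilon)n\log n}$ with probability tending to one, then $D_n\to1$. The rank condition holds if $\sigma$ is real analytic and not a polynomial, and at least that many $x_a$ are nonzero and pairwise non-parallel.*

The proof is in Appendix C. Thus the range $N=n^{1/2-o(1)}$ in Theorem 2 has the optimal exponent. To identify the constant, we use the following setting.

**Assumption 5** *The depth is $L=2$, and $z_a^*z_b=2d\,\delta_{ab}$ with $d\ge N$. The variance $\tau$ and the activation $\sigma$ are fixed, $|\sigma(x)|\le C(1+|x|)$, and $\sigma$ is not almost everywhere constant.*

The following theorem is our main result.

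**Theorem 6** *Under Assumption 5, for every $\varepsilon>0$,*
$$D_n\to0\ \text{ if }\ N^2\le(8-\varepsilon)\,n\log n,\qquad D_n\to1\ \text{ if }\ N^2\ge(8+\varepsilon)\,n\log n .$$

The proof is in Appendix D.

**Discussion about the constant.** Whatever the activation, $N$ independent features give $\omega_1^2\approx N^2/(2n)$. An observer who knows $J_1$ and $J_2$ collects about $n\omega_1^2/2\approx N^2/4$ nats of evidence that the network is complex. Searching over both pairings costs $2n\log n$ nats. These balance at $N^2=8n\log n$. The main work is to show that no test succeeds earlier.

### 4.2 Exact equivalence during training

We now train all layers on $z_1,\dots,z_T$, one input per step, with repetitions allowed. Each product with a hidden-to-hidden matrix carries noise of level $\alpha\ge0$. With $h_0=x_t$, $u_1=W_1h_0$ and $h_l=\sigma(u_l)$, step $t$ computes
$$u_l=W_lh_{l-1}+\alpha\zeta,\qquad g_{l-1}=W_l^\top\delta_l+\alpha\zeta\qquad(2\le l\le L).$$
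Here $g_L=w$, $\delta_l=g_l\odot\sigma'(u_l)$, and each $\zeta$ is a fresh standard Gaussian vector.

The real network updates
$$w\leftarrow w-c_th_L,\qquad W_l\leftarrow W_l-c_t\,\delta_lh_{l-1}^\top/m_{l-1}.$$
The complex network is trained by real-valued backpropagation on $(A_l,B_l)$. This replaces each increment $X$ of $W_l$ by $X+J_lXJ_{l-1}^\top$.

For losses $\mathcal L_t$ and learning rate $\eta$, the NTK parametrization has $c_t=\eta\tau\mathcal L_t'(w^\top h_L/\sqrt m)/\sqrt m$. The feature-learning parametrization of Yang and Hu [2021] has $c_t=\eta\tau\mathcal L_t'(w^\top h_L/m)$.

The *training record* consists of the initial $w$ and all $u_l,g_l$ from all steps, with one relabeling per layer. Let $D_n^{\rm tr}$ be the total variation distance between its two laws.

**Theorem 7** *Fix $L\ge2$, $T\ge1$, $\eta$, $\tau$ and inputs with a real Gram matrix. Let $\sigma$ be Lipschitz with a bounded version $\sigma'$ of its derivative, and let $|\mathcal L_t'(f)|\le C(1+|f|)$. In either parametrization:*

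1. *For every fixed $\alpha>0$, $D_n^{\rm tr}\to0$.*
2. *For $\alpha=0$, $D_n^{\rm tr}$ is at least the probability that $h_1\ne0$ and $\delta_2\ne0$ in the first step of the real network. For $\sigma=\tanh$ and $z_1\ne0$, this probability is one at every width.*

The proof is in Appendix E.

**Remark 8** *The lower bounds concern hidden neurons, and their tests search over all pairings. They do not assert that the networks can be told apart efficiently or from outputs alone. The matching constant in Theorem 6 is proved only under Assumption 5.*

## 5 Related work

The closest result is Theorem 7 of Tan et al. [2022], which builds on Jacot et al. [2018] and Yang [2020]. It covers arbitrary fixed complex inputs, so Corollary 3 shows that equal kernels do not imply exact equivalence. Wu et al. [2023] compare the learning of single complex and real neurons. Kanazawa [2026] proves a spectral Gaussian equivalence for complex random features. Finite-width rates towards the Gaussian process limit are known for network outputs [Favaro et al., 2023, Mosig et al., 2025], but they do not couple the hidden neurons of two architectures.

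Our methods draw on detection with hidden permutations. The cycle expansion in Lemma A.10 is an analogue for pairings of the computation of Bai and Hsing [2005] for broken samples; see also Elimelech and Huleihel [2024] and Jiao et al. [2025]. In those problems the correlation within a pair is known, whereas here it is generated by a second hidden pairing. Truncating the second moment to obtain a sharp constant follows Wu, Xu and Yu [2023]. The scale $\sqrt{n\log n}$ also occurs in matching Gaussian databases under unknown rotations [arXiv:2612.35029]. Appendix E uses Gaussian conditioning, as Tensor Programs do.

## 6 Conclusion

For split activations and real inputs, the equivalence of wide complex and real MLPs at initialization can be strengthened from equal kernels to equal neurons. At every fixed depth it holds on $n^{1/2-o(1)}$ inputs, and under Assumption 5 it ends at $\sqrt{8n\log n}$. The sharp constant for deeper networks, and the threshold for efficient tests, remain open.

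## A Pairings and the likelihood ratio of one layer

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Throughout, $n$ is large.

Condition on the first $l-1$ layers and their pairings. Let $Q$ be a matrix with $k$ orthonormal columns, determined by $H_{l-1}$. Let $y_1,\dots,y_m$ be the rows of
$$Y=\sqrt{m_{l-1}/\tau}\;W_lQ .$$
If $Q$ and $H_{l-1}$ have the same column span, then $Y$ and $U_l$ determine each other.

In the real network the $y_i$ are independent standard Gaussians. In the complex network, paired rows of $W_l$ have the form $(g,J_{l-1}^\top g)$. Given $J_l$, the pairs $(y_i,y_j)$ with $(i,j)\in J_l$ are therefore independent with law
$$\mathcal N\left(0,\begin{pmatrix}I&\Omega\\ \Omega^\top&I\end{pmatrix}\right),\qquad \Omega=Q^\top J_{l-1}Q=-\Omega^\top. \tag{1}$$
In particular, if $\omega_0=0$, then $U_1$ has the same law in both networks and is independent of the pairings.

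**Lemma A.9** *Let $P$ be a fixed orthogonal projector of rank $k$, let $J$ be uniform, and put $\omega=\|PJP\|_F$. Then $\mathbb E\omega^2=k(k-1)/(m-1)$ and $\operatorname{Var}\omega^2\le Ck^2/m$.*

**Proof** We have
$$\omega^2=2\sum_{(i,j),(i',j')\in J}(P_{ii'}P_{jj'}-P_{ij'}P_{ji'}). \tag{2}$$
Write this as $X_1+X_2$, where $X_1$ contains the terms with $(i,j)=(i',j')$.

The terms of $X_1$ lie in $[0,2]$, and $\sum_{i\ne j}(P_{ii}P_{jj}-P_{ij}^2)=k^2-k$. An unordered pair belongs to $J$ with probability $1/(m-1)$. Two distinct pairs do so with probability at most $1/((m-1)(m-3))$. Hence $\mathbb EX_1=k(k-1)/(m-1)$ and
$$\operatorname{Var}X_1\le2\mathbb EX_1+2(\mathbb EX_1)^2/(m-3)\le Ck^2/m .$$

Reversing a pair changes the sign of every term of $X_2$ that involves it. Thus $\mathbb EX_2=0$, and terms from different sets of two pairs are uncorrelated. Since $\sum P_{ii'}^2P_{jj'}^2=k^2$, we get $\mathbb EX_2^2\le Cn^2k^2/m^4$. ∎

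Taking $k=2$ gives $\mathbb E(u^\top Jv)^2\le1/(m-1)$ for fixed unit vectors $u,v$.

For $\|\Omega\|<1$, let $\ell_\Omega(y,y')$ be the density of (1) relative to the standard Gaussian. Note that $\ell_\Omega(y',y)=\ell_{-\Omega}(y,y')$. After averaging over the pairing, the likelihood ratio of $Y$ is
$$Z_\Omega(Y)=\mathbb E_M\prod_{(i,j)\in M}\ell_\Omega(y_i,y_j),\qquad M\text{ a uniform pairing}.$$
Norms $\|\cdot\|_p$ and inner products of functions refer to independent standard Gaussian rows.

We use two classical facts [Janson, 1997].

*Mehler's formula* says that $\ell_\Omega=\sum_{j\ge0}\ell^{(j)}_\Omega$, where $\ell_\Omega^{(j)}$ has Hermite degree $j$ in each argument. Its matrix in orthonormal Hermite bases is the symmetric power $\operatorname{Sym}^j\Omega$. In particular, $\|\ell^{(j)}_\Omega\|_2\le\|\Omega\|_F^j$.

*Nelson's inequality* says that, for $p\ge2$, multiplying the component of degree $j$ by $(p-1)^{-j/2}$ is a contraction from $L^2$ to $L^p$. Let $F_\Omega$ be a fixed linear combination of products of $\ell_{\pm\Omega}$ over disjoint pairs of rows. Its component of degree $2j$ is homogeneous of degree $j$ in $\Omega$, so
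$$\|F_\Omega\|_p\le\|F_{(p-1)\Omega}\|_2\qquad\text{if }(p-1)\|\Omega\|<1. \tag{3}$$

The union of two pairings $M,M'$ splits into alternating cycles. A cycle has $c$ pairs from each pairing, with $c=1$ for a common pair. Put $\ell_\Omega$ on the pairs of $M$ and $\ell_{\Omega'}$ on those of $M'$. By Mehler's formula, the integral over the rows of one cycle is
$$\sum_{j\ge0}\operatorname{tr}\operatorname{Sym}^j\big(\pm(\Omega\Omega')^c\big)=\det\big(I\mp(\Omega\Omega')^c\big)^{-1}, \tag{4}$$
where the sign depends on the orientations of the pairs.

**Lemma A.10** *Put $\kappa_c=\frac12\sum_\pm\det(I\pm(\Omega\Omega')^c)^{-1}-1$. Then*
$$\langle Z_\Omega,Z_{\Omega'}\rangle\le\exp\Big(\sum_{c\ge1}2^{c-1}|\kappa_c|/c\Big),\qquad |\kappa_c|\le\sum_{j\ge1}\|(\Omega\Omega')^c\|_*^{2j}.$$
*If $\omega=\|\Omega\|_F\le1/2$, then $\|Z_\Omega\|_2^2\le1+2\omega^4$.*

**Proof** After averaging over orientations, a cycle contributes $1+\kappa_c$. Only even powers survive in (4), and $|\operatorname{tr}\operatorname{Sym}^jX|\le\|X\|_*^j$. This gives the bound on $\kappa_c$.

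There are $2^{c-1}(c-1)!$ unoriented ways to join $c$ given pairs into one cycle. Let $b_n=(2n-1)!!/(2^nn!)$, the coefficient of $t^n$ in $(1-t)^{-1/2}$. By the exponential formula, $b_n\langle Z_\Omega,Z_{\Omega'}\rangle$ is the coefficient of $t^n$ in
$$\exp\Big(\sum_c\frac{(1+\kappa_c)t^c}{2c}\Big)=(1-t)^{-1/2}\exp\Big(\sum_c\frac{\kappa_ct^c}{2c}\Big).$$
The first claim follows from $b_{n-j}\le2^jb_n$.

If $\Omega'=\Omega$ and $\omega\le1/2$, then $|\kappa_c|\le\frac{16}{15}\omega^{4c}$. The exponent is at most $\frac54\omega^4$, which gives the last claim. ∎

## B Proof of Theorem 2 and Corollary 3: Any depth

We may assume $N\le\sqrt n$, since otherwise the bound is trivial. Put $p=\lceil\log n\rceil+3$ and $\omega_*=1/(12p)$.

**Lemma B.11** *In the complex network, on the event $\omega_{l-1}\le\omega_*$, the expectation of $\omega_l^2$ given the earlier layers and their pairings is at most $C(\omega_{l-1}^2+N^2/n)$.*

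**Proof** Write $\omega=\omega_{l-1}$, $P=P_l$ and $\ell_{ij}=\ell_\Omega(y_i,y_j)$. Take the pairs to be $(1,2),(3,4),\dots$. Permuting the rows of $Y$ permutes the rows and columns of $P$. This and $\operatorname{rank}P\le N$ are all that we use about $\sigma$.

Let $Z^S$ denote $Z_\Omega$ formed from the rows outside $S$. By (2) and symmetry, the conditional expectation is at most
$$2n\,\mathbb E\big[\ell_{12}Z^{\{1,2\}}P_{11}P_{22}\big]+2n^2\big|\mathbb E\big[\ell_{12}\ell_{34}Z^{S}(P_{13}P_{24}-P_{14}P_{23})\big]\big|, \tag{5}$$
where $S=\{1,2,3,4\}$ and the rows are now independent.

*The first term.* By (3) and Lemma A.10, $\|\ell_{12}Z^{\{1,2\}}\|_p\le4$. Also $0\le P_{11}P_{22}\le1$, and exchangeability gives $\mathbb EP_{11}P_{22}\le2N^2/m^2$. By Hölder's inequality, the first term is at most $8n(2N^2/m^2)^{1-1/p}\le CN^2/n$.

*The second term.* The factor in parentheses changes sign under $y_1\leftrightarrow y_2$ and under $y_3\leftrightarrow y_4$. With $\Lambda_{ij}=(\ell_{ij}-\ell_{ji})/2$, the expectation therefore equals $2\mathbb E[\Lambda_{12}\Lambda_{34}Z^SP_{13}P_{24}]$. By (3), $\|\Lambda_{12}\|_4\le4\omega$.

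We replace $Z^S$ by the average $\bar Z$ of $Z^{S'}$ over all four-element sets $S'$. The functions $Z^S$ and $Z^{S'}$ are the same symmetric function of $m-4$ rows, at most four of which differ. A Hermite monomial of degree $j$ involves at most $j$ rows. Writing $[\cdot]_j$ for the component of degree $j$, we obtain
$$\|Z^S_\Omega-Z_\Omega^{S'}\|_4^2\le\|Z^S_{3\Omega}-Z^{S'}_{3\Omega}\|_2^2\le\frac8{m-4}\sum_jj\,\|[Z^S_{3\Omega}]_j\|_2^2\le\frac{8\|Z^S_{6\Omega}\|_2^2}{m-4}\le\frac Cm .$$
Exchangeability gives $\|P_{13}P_{24}\|_2\le CN/m^2$. By Hölder's inequality, the replacement changes (5) by at most $C\omega^2N/\sqrt m\le C\omega^2$.

Since $\bar Z$ is symmetric, we can now average over all distinct indices. We claim that
$$\Big|\sum_{i,j,i',j'\text{ distinct}}\Lambda_{ij}\Lambda_{i'j'}P_{ii'}P_{jj'}\Big|\le4\|\Lambda\|_F^2 .$$
Let $P^\circ$ be $P$ with its diagonal set to zero, so that $\|P^\circ\|\le1$. With $P^\circ$ in place of $P$, the unrestricted sum is $\langle\Lambda,P^\circ\Lambda P^\circ\rangle$. Its only nonzero terms with a repeated index have $i=j'$ or $j=i'$. Each of these two families sums to $-\sum_i(\sum_j\Lambda_{ij}P^\circ_{ij})^2$, and their intersection sums to $-\sum_{i,j}\Lambda_{ij}^2(P^\circ_{ij})^2$. All four quantities have modulus at most $\|\Lambda\|_F^2$, which proves the claim.

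The remaining contribution to (5) is thus at most $Cm^{-2}\mathbb E[\bar Z\|\Lambda\|_F^2]\le C\|\bar Z\|_2\|\Lambda_{12}\|_4^2\le C\omega^2$. ∎

**Proof of Theorem 2.** Let $G_l$ be the event that $\omega_0,\dots,\omega_{l-1}\le\omega_*$, and put $a_l=\mathbb E[\omega_l^2;G_l]$. Lemma B.11 gives $a_l\le(2C)^l(\omega_0^2+N^2/n)$.

Couple the records one layer at a time. If they agree through layer $l$, couple the two conditional laws of $U_{l+1}$ maximally, and then draw $J_{l+1}$ from its conditional law. When $\omega_l\le\omega_*$, this step fails with probability at most $\frac12\|Z_\Omega-1\|_2\le\omega_l^2$. Markov's inequality bounds the probability of $G_l\cap\{\omega_l>\omega_*\}$ by $a_l/\omega_*^2$. The readout is independent and has the same law in both networks. Hence $D_n\le(1+\omega_*^{-2})\sum_{l<L}a_l$. ∎

**Proof of Corollary 3.** If $\omega_0=0$, apply Theorem 2. Otherwise some entry $\Omega_{ab}$ in the first layer is nonzero. By (1) and the central limit theorem, $m^{-1/2}\sum_iY_{ia}Y_{ib}$ converges to $\mathcal N(0,1)$ for the real network and to $\mathcal N(0,1-\Omega_{ab}^2)$ for the complex one. Thus $\liminf D_n>0$. ∎

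## C Proof of Theorem 4: The lower bound

Let $k=\lceil\sqrt{(8+\varepsilon)n\log n}\,\rceil$ and condition on $U_1$. Choose $Q$ with $k$ orthonormal columns in the column span of $H_1$. Then $Y$ is a function of the record.

Call $J$ *large* if $\|Q^\top JQ\|_F^2\ge(4+\varepsilon/4)\log n$. By Lemma A.9, $J_1$ is large with probability $1-o(1)$.

Fix pairings $(J,M)$ of the first two layers, with $J$ large. Let $p$ be the density of $Y$ given these pairings and $q$ its density in the real network, relative to a common dominating measure. Let $\rho_a$ be the singular values of $Q^\top JQ$. The singular value decomposition splits (1) into bivariate Gaussians with correlations $\rho_a$. For $0<\lambda<1$,
$$\int p^{1-\lambda}q^\lambda=\prod_a\Big(\frac{(1-\rho_a^2)^\lambda}{1-\lambda^2\rho_a^2}\Big)^{n/2}\le\exp\Big(-\frac{\lambda(1-\lambda)n}{2}\sum_a\rho_a^2\Big),$$
because $1-\lambda^2x\ge(1-x)^{\lambda^2}$ on $[0,1]$.

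Put $t=(2+\varepsilon/16)n\log n$ and $\mathcal A_{J,M}=\{p\ge e^tq\}$. In the real network this event has probability at most $e^{-t}$. The union over all such $(J,M)$ therefore has probability $o(1)$.

In the complex network with pairings $(J,M)$, the complement of $\mathcal A_{J,M}$ has probability at most $e^{\lambda t}\int p^{1-\lambda}q^\lambda$. This is $o(1)$ once $(1-\lambda)(2+\varepsilon/8)>2+\varepsilon/16$. Hence $D_n\to1$.

For the last claim, take $k$ nonzero, pairwise non-parallel inputs, and suppose $\sum_ac_a\sigma(g^\top x_a)=0$ for all $g$. Fix $a$. For each $b\ne a$, differentiate in a direction orthogonal to $x_b$ but not to $x_a$. This gives $c_a\sigma^{(k-1)}\equiv0$, so $c_a=0$. A $k\times k$ minor of $H_1$ in the real network is therefore a nonzero analytic function of the weights, and is almost surely nonzero. The law of $H_1$ is the same in the complex network. ∎

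## D Proof of Theorem 6: The sharp threshold

Besides Bernstein's inequality, we use three standard inequalities. In the first two, the entries are independent copies of a fixed sub-Gaussian variable with mean zero and variance one [Vershynin, 2018].

- An $r\times s$ matrix $X$ with $s\le r$ has $\|X^\top X/r-I\|=O(\sqrt{s/r})$ in probability.
- (Hanson–Wright) A vector $x$ satisfies $\Pr(|x^\top Bx-\operatorname{tr}B|>t)\le2\exp(-c\min\{t^2/\|B\|_F^2,\,t/\|B\|\})$.
- [Maurey, 1979] Suppose a function of a uniform permutation of $[m]$ changes by at most $\Delta$ under a transposition. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/(m\Delta^2))$.

Under Assumption 5, $U_1$ has independent $\mathcal N(0,\tau)$ entries. Let $\xi$ be $H_1$ with its entries standardized, and put $\hat\xi=[\mathbf 1,\xi]$.

The laws do not depend on $d$, and deleting inputs cannot increase $D_n$. We may therefore take $N=\lceil\sqrt{2\gamma n\log n}\,\rceil$ with $\gamma\ne4$ fixed. Put $K=\gamma n\log n$, so that $K\sim N^2/2$.

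### D.1 Typical features and pairings

Let $\mathcal E$ be the event that the following hold.

- **(E1)** $\|\hat\xi^\top\hat\xi/m-I\|\le n^{-1/5}$, and every row of $\hat\xi$ has squared norm at most $2N$.
- **(E2)** Every submatrix of $\xi$ with at most $N\log n$ rows has squared operator norm at most $n^{9/10}$.
- **(E3)** For all pairings $J,J'$, with $D=J-J'$, we have $\big\|\xi^\top DD^\top\xi-\|D\|_F^2I\big\|_*\le mNn^{-1/5}$.

This event has probability $1-o(1)$. For (E1), use the covariance bound, $\mathbb E|\xi^\top\mathbf 1/m|^2=N/m$ and Bernstein's inequality. Bernstein's inequality also bounds all inner products of distinct rows of $\xi$ by $N^{2/3}$. Gershgorin's theorem then gives (E2).

For (E3), fix a symmetric $B$ with $\|B\|\le1$. The quantity $\operatorname{tr}(B\xi^\top DD^\top\xi)/m$ is a quadratic form in $\xi$. Its matrix has operator norm at most $4/m$ and squared Frobenius norm at most $16N/m$. A deviation of $Nn^{-1/5}/2$ from its mean thus has probability at most $2e^{-cNn^{3/5}}$. Take a union bound over $J,J'$ and a $\frac12$-net of matrices $B$. There are only $e^{O(n\log n)}$ choices, and duality gives (E3).

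On $\mathcal E$, the matrix $H_1$ has rank $N$. Theorem 4 therefore settles the case $\gamma>4$. From now on, $0<\gamma<4$.

Take $Q=\hat\xi(\hat\xi^\top\hat\xi)^{-1/2}$ and $\Omega_J=Q^\top JQ$. The span of $Q$ contains that of $H_1$, so it suffices to compare the laws of $(U_1,Y)$. Call $J$ *regular* if
$$\|\Omega_J\|\le n^{-1/5},\qquad\big|\|\Omega_J\|_F^2-\gamma\log n\big|\le(\log n)^{2/3}.$$
A uniform $J$ is regular with probability $1-o(1)$. The second condition follows from Lemma A.9. For the first, apply the covariance bound to the $n\times2N$ matrix of concatenated paired rows, and use $\mathbb E|\xi^\top J\mathbf 1/m|^2=N/m$.

### D.2 The truncated likelihood ratio

Let $\Phi_{J,M}=\prod_{(i,j)\in M}\ell_{\Omega_J}(y_i,y_j)$. Let $\mathcal T_{J,M}$ be the event
$$\sum_{(i,j)\in M}\Big(\log\ell_{\Omega_J}(y_i,y_j)-\frac\gamma2\log n\Big)_+\le n(\log n)^{3/4}.$$
Under (1), $\log\ell_\Omega$ has mean $-\frac12\log\det(I-\Omega\Omega^\top)$ and variance $\|\Omega\|_F^2$. For regular $J$, each summand above therefore has mean $O((\log n)^{2/3})$. By Markov's inequality, $\mathcal T_{J_1,J_2}$ has probability $1-o(1)$ in the complex network.

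Define
$$\tilde Z=\mathbf 1_{\mathcal E}\,\mathbb E_{J,M}\big[\Phi_{J,M}\mathbf 1\{J\text{ regular}\}\mathbf 1_{\mathcal T_{J,M}}\big].$$
The real law weighted by $\tilde Z$ is at most the complex law, and has mass $1-o(1)$. Taking expectations under the real law, we have $D_n\le\mathbb E|1-\tilde Z|$. It remains to prove $\mathbb E\tilde Z^2\le1+o(1)$.

With $J,J',M,M'$ independent and uniform,
$$\mathbb E\tilde Z^2=\mathbb E\big[F\,\mathbf 1_{\mathcal E}\mathbf 1\{J,J'\text{ regular}\}\big],\qquad F=\mathbb E_{M,M',Y}\big[\Phi_{J,M}\Phi_{J',M'}\mathbf 1_{\mathcal T_{J,M}\cap\mathcal T_{J',M'}}\big].$$
Write $\Omega=\Omega_J$, $\Omega'=\Omega_{J'}$ and $s=\operatorname{tr}(\Omega^\top\Omega')$. We split the expectation according to the overlap $s$.

### D.3 Small overlaps

Suppose $|s|\le\frac1{10}\log n$. Regularity gives $\|\Omega\Omega'\|_*=O(\log n)$ and $\|\Omega\Omega'\|\le n^{-2/5}$. Hence
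$$\kappa_1=(1+o(1))\cosh s-1,\qquad \sum_{c\ge2}2^c|\kappa_c|=o(1).$$
By Lemma A.10, $F\le\exp(2n^{1/10})$. If $|s|\le n^{-1/10}$, the same lemma gives $F\le1+o(1)$.

Fix $\xi$ satisfying $\mathcal E$ and a regular $J$. If $Q_i$ are the rows of $Q$, then $s=2\sum_{(i,j)\in J'}Q_i^\top\Omega Q_j$. This sum has mean zero, and by (E1) each term is $O(n^{-7/10}\sqrt{\log n})$. Generate $J'$ from a uniform permutation. A transposition changes at most two terms, so Maurey's inequality gives
$$\Pr(|s|>n^{-1/10})\le2\exp(-cn^{1/5}/\log n).$$
Small overlaps therefore contribute at most $1+o(1)$.

### D.4 Large overlaps

Replacing $J'$ by $-J'$ preserves regularity and $F$, and changes the sign of $s$. We may thus assume $s>\frac1{10}\log n$. Write $s=q\gamma\log n$, so that $1/40\le q\le1+o(1)$.

**The size of $F$.** Put $\beta=1/(1+q)$. Let $\Sigma,\Sigma'$ be the covariance matrices in (1) for $\Omega$ and $\pm\Omega'$. A Gaussian integral gives
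$$\mathbb E\,\ell_\Omega^\beta\ell_{\pm\Omega'}^\beta=(\det\Sigma\det\Sigma')^{-\beta/2}\det\big((1-2\beta)I+\beta\Sigma^{-1}+\beta\Sigma'^{-1}\big)^{-1/2}.$$
Expand the logarithm to second order. The first-order traces vanish, and the remainder is $O(n^{-1/5}\log n)$. Since $\beta^2(1+q)=\beta$,
$$\log\mathbb E\,\ell_\Omega^\beta\ell_{\pm\Omega'}^\beta=\frac{\beta^2}2\|\Omega\pm\Omega'\|_F^2-\frac\beta2\big(\|\Omega\|_F^2+\|\Omega'\|_F^2\big)+o(1)\le o(\log n). \tag{6}$$

Suppose $M$ and $M'$ have $j$ common unordered pairs. Let $X$ be the product of the factors of $\Phi_{J,M}\Phi_{J',M'}$ on these pairs. On the truncation events,
$$X\le X^\beta\exp\big((1-\beta)j\gamma\log n+o(n\log n)\big).$$
By (6), $\mathbb EX^\beta\le e^{o(n\log n)}$. By (4), each longer cycle contributes a factor of at most $2$.

The probability of at least $j$ common pairs is at most
$$\binom nj\prod_{i<j}\frac1{m-1-2i}\le\frac1{j!}\le e^nn^{-j}. \tag{7}$$
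Summing over $0\le j\le n$ gives
$$F\le\exp\big((G(q)+o(1))\,n\log n\big),\qquad G(q)=\Big(\frac{\gamma q}{1+q}-1\Big)_+. \tag{8}$$

**The probability of a large overlap.** For regular pairings, a large overlap makes $\|\Omega-\Omega'\|_F$ small. The next lemma bounds this lower tail at a rate that does not depend on the activation. Put $\psi(r)=-r-\log(1-r)$.

**Lemma D.12** *Fix $\delta>0$. Let $J,J'$ be fixed pairings and $\nu=\|J-J'\|_F^2/(2m)\in[0,2]$. Uniformly in $J,J'$ and $\delta\le u<\nu$,*
$$\Pr\big(\mathcal E,\ \|\Omega_J-\Omega_{J'}\|_F^2\le2u\gamma\log n\big)\le\exp\Big(-\frac K2\psi(1-u/\nu)+o(K)\Big).$$

**Proof** Put $D=J-J'$. Let $\xi^b$ be column $b$ of $\xi$, let $\xi^{<b}$ be the matrix of earlier columns, and put
$$V_b=(\xi^{<b})^\top D/\sqrt m,\qquad \Xi=\sum_b|V_b\xi^b|^2 .$$
Since $D$ is antisymmetric, $\|\xi^\top D\xi\|_F^2=2m\Xi$. By (E1), the event in the lemma implies $\Xi\le(2u+o(1))K$.

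Let $\theta=(1/u-1/\nu)/2$, which is at most $1/(2\delta)$. Let $\mathcal E_b$ be the event that $\|\xi^{<b}\|^2\le2m$ and that (E2) and (E3) hold with $\xi^{<b}$ in place of $\xi$. These events decrease with $b$, contain $\mathcal E$, and depend only on $\xi^{<b}$.

Condition on $\xi^{<b}$ satisfying $\mathcal E_b$. Let $\chi$ be the characteristic function of one entry of $\xi$, and let $g\sim\mathcal N(0,I_{b-1})$. Then
$$\mathbb E_{\xi^b}\,e^{-\theta|V_b\xi^b|^2/2}=\mathbb E_g\prod_{i=1}^m\chi\big(\sqrt\theta\,(V_b^\top g)_i\big). \tag{9}$$
Fix $\eta\in(0,1)$. Choose $t_0>0$ such that $|\chi(t)|\le e^{-(1-\eta)t^2/2}$ for $|t|\le t_0$. Choose $R=R(\delta)$ such that $\Pr(|g|^2>RN)\le(1+4\theta)^{-N/2}$.

Suppose $|g|^2\le RN$. Since $\|V_b\|^2\le8$, only $O(N)$ indices $i$ have $\sqrt\theta\,|(V_b^\top g)_i|>t_0$. Each column of $V_b$ involves at most two rows of $\xi^{<b}$. By (E2), the columns with these indices form a matrix of squared norm at most $4n^{9/10}/m$. These indices therefore contribute $o(N)$ to $|V_b^\top g|^2$.

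Bounding their factors by one, we see that (9) is at most
$$e^{o(N)}\det\big(I+(1-\eta)\theta V_bV_b^\top\big)^{-1/2}+(1+4\theta)^{-N/2}\le e^{o(N)}\big(1+2(1-\eta)\theta\nu\big)^{-(b-1)/2}.$$
The last step uses $\|V_bV_b^\top-2\nu I\|_*=o(N)$ from (E3). It also uses that $X\mapsto\log\det(I+X)$ is $1$-Lipschitz in nuclear norm on positive semidefinite matrices.

Integrate out the columns from last to first. Since $\sum_b(b-1)=K+o(K)$ and $\eta$ is arbitrary,
$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{-\theta\Xi/2}\big]\le e^{o(K)}(1+2\theta\nu)^{-K/2}.$$
Markov's inequality finishes the proof, because $1+2\theta\nu=\nu/u$ and $2\theta u=1-u/\nu$. ∎

Two pairings at distance $\nu$ share at least $(1-\nu)n$ pairs. By (7) and Lemma D.12, the total cost of distance $\nu$ and deviation $u$, in units of $n\log n$, is at least
$$I_\gamma(\nu,u)=(1-\nu)_++\frac\gamma2\,\psi\big((1-u/\nu)_+\big),$$
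where the second term is zero for $\nu\le u$. This cost exceeds the gain in (8).

**Lemma D.13** *For $0<\gamma<4$ there is $c_\gamma>0$ such that $I_\gamma(\nu,u)\ge G(1-u)+c_\gamma$ for all $0\le\nu\le2$ and $0<u\le79/80$.*

**Proof** We have $I_\gamma\ge\frac\gamma4I_4$. Considering $\nu\le(1+u)/2$ and $\nu>(1+u)/2$ separately, and using $2\psi(r)\ge r^2$, gives $I_4\ge(1-u)^2/4$. This settles the case $G(1-u)=0$.

For the other case it suffices to prove
$$I_4(\nu,u)\ge\frac{4(1-u)}{2-u}-1=1-u-\frac{u^2}{2-u}, \tag{10}$$
since then $I_\gamma\ge G(1-u)+1-\gamma/4$.

Inequality (10) is clear for $\nu\le u$, and $I_4$ increases with $\nu$ for $\nu\ge1$. So assume $u<\nu\le1$ and put $r=1-u/\nu$. Comparing power series gives $2\psi(r)\ge3r^2/(3-2r)$. It therefore suffices to show
$$\frac{3r^2}{3-2r}+\frac{u^2}{2-u}\ge\nu r,\qquad u=\nu(1-r).$$

If $r\le1/3$, use $u^2/(2-u)\ge u^2/2$ and the AM–GM inequality. The left side is at least $\nu r\sqrt{6(1-r)^2/(3-2r)}\ge\nu r$.

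If $r\ge1/3$, use $u^2/(2-u)\ge(9u-2)/16$, which is equivalent to $(5u-2)^2\ge0$. We then need
$$\frac{3r^2}{3-2r}\ge\frac18+\nu\,\frac{25r-9}{16}.$$
The right side is affine in $\nu$, so we check the endpoints. At $\nu=0$, the left side is at least $1/7$. At $\nu=1$, the inequality reads $98r^2-89r+21\ge0$, and this quadratic has negative discriminant. ∎

**Completing the proof.** Fix $\delta\le1/80$. Cover the range of $q$ by finitely many intervals $[q_0,q_0+\delta]$ with $1/40\le q_0\le1$. For one such interval put $u=1-q_0+\delta\in[\delta,79/80]$.

On this interval, regularity gives
$$\|\Omega-\Omega'\|_F^2=(2-2q+o(1))\gamma\log n\le2u\gamma\log n .$$
Since $G$ is $4$-Lipschitz and increasing, $G(q)\le G(1-u)+8\delta$. The distance $\nu$ takes at most $2n+1$ values. By (7), (8) and the two lemmas, the interval contributes at most
$$\exp\big((-c_\gamma+8\delta+o(1))\,n\log n\big).$$
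This tends to zero when $\delta<c_\gamma/8$. Together with Section D.3, we obtain $\mathbb E\tilde Z^2\le1+o(1)$. ∎

## E Proof of Theorem 7: Training

### E.1 Noiseless backpropagation

In the first step of the complex network, $J_2W_2=W_2J_1$ gives
$$\delta_2^\top J_2u_2=g_1^\top J_1h_1 .$$
In the real network, fix two pairings and condition on $u_2$ and on all weights other than $W_2$. This determines $h_1$ and $\delta_2$. Since $J_1h_1\perp h_1$, the right side $\delta_2^\top W_2J_1h_1$ is a nondegenerate Gaussian whenever $h_1\ne0$ and $\delta_2\ne0$. On that event, the identity almost surely fails for each of the finitely many choices of pairings.

For $\tanh$ and $z_1\neq0$, the event has probability one, because $\sigma'>0$ and the hidden matrices are almost surely invertible. This proves part 2.

### E.2 Noisy backpropagation

Reveal first the initial $w$ and the initial vectors $W_1x_t$. They have the same law in both networks and are independent of $J=(J_1,\dots,J_L)$. The extra increment of $W_1$ in the complex network annihilates every input, since $x_s^\top J_0x_t=0$.

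The rest of the record is determined by $r=2(L-1)T$ noisy products. Each vector being multiplied, and each $c_t$, is the same function of the earlier observations in both networks. Given $J$, the likelihood ratio is thus a product $\Phi_J=\varphi_1^J\cdots\varphi_r^J$ of conditional likelihood ratios.

We work under the real law, with independent uniform $J,J'$. The symbols $O$ and $o$ are meant in probability. The initial hidden matrices have norm $O(1)$. By induction, all vectors have norm $O(\sqrt m)$, and $c_t=O(1)$ in both parametrizations.

**The conditional law of one product.** Consider a forward product $Wh+\alpha\zeta$. Backward products are treated by transposition. Let $(h_s,u_s)$ and $(\delta_s,g_s)$ be the arguments and results of earlier products with this matrix. Let $A_s$ be the sum of the real-network increments at those times, and let $A$ be the current sum. Put $\lambda=\alpha^2/\tau$ and
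$$S=\frac1m\sum_s\delta_s\delta_s^\top,\qquad S'=\frac1m\sum_sh_sh_s^\top,$$
$$R=\frac1m\sum_s(u_s-A_sh_s)h_s^\top+\frac1m\sum_s\delta_s(g_s-A_s^\top\delta_s)^\top .$$
In the real network, the posterior density of the initial matrix $X$ is proportional to
$$\exp\Big(-\frac m{2\alpha^2}\big[\langle X,\lambda X+SX+XS'\rangle-2\langle X,R\rangle\big]\Big).$$
The operator in this quadratic form has inverse $X\mapsto\int_0^\infty e^{-\lambda t}e^{-tS}Xe^{-tS'}dt$. The next product is therefore Gaussian, with mean and covariance
$$\mu=Ah+\int_0^\infty e^{-\lambda t}e^{-tS}Re^{-tS'}h\,dt,\qquad\Sigma=\alpha^2I+\alpha^2\int_0^\infty e^{-\lambda t}\,\frac{h^\top e^{-tS'}h}m\,e^{-tS}dt. \tag{11}$$

Let $X^J$ denote conjugation by the pairings of the relevant layers, and put $\bar X=X+X^J$. In the complex network, the prior lives on the subspace $X=X^J$, with density proportional to $e^{-m\|X\|_F^2/(4\tau)}$. On this subspace,
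$$\langle X,SX+XS'\rangle=\tfrac12\langle X,\bar SX+X\bar S'\rangle,\qquad \langle X,R\rangle=\tfrac12\langle X,\bar R\rangle .$$
Consequently (11) also gives the complex mean $\mu_J$ and covariance $\Sigma_J$, after two substitutions. First replace $A_s$ by $\bar A_s$ inside $R$. Then replace $A,S,S',R$ by their barred versions. The projection onto the subspace adds a covariance term containing $h^\top e^{-t\bar S'}Jh$. That term vanishes, because $e^{-t\bar S'}J$ is antisymmetric.

**Comparing the two laws.** Let $\mathcal V$ be the span of the $u_s,\delta_s$, and let $\mathcal V'$ be the span of $h$ and the $h_s,g_s$. Both have bounded dimension. Write $\Pi$ for the orthogonal projector onto either one, according to the layer. Lemma A.9 gives $\|\Pi J\Pi\|=O(m^{-1/2})$.

Call a matrix $E$ *transverse* if
$$\|E\|=O(1),\qquad\|\Pi E\|+\|E\Pi\|=O(m^{-1/2}),\qquad\|\Pi E\Pi\|=O(m^{-1}).$$
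Sums and products of transverse matrices are transverse. So are their products with bounded matrices $X$ satisfying $\Pi X=X\Pi$. If $X=\Pi X\Pi$ is bounded, then $X^J$ is transverse. Hence the substitutions change each of $A,S,S',R$ by a transverse matrix.

Next, apply Duhamel's formula twice to $e^{-t\bar S}-e^{-tS}$. This expresses it through integrals of $e^{-t_1S}S^Je^{-t_2S}$ and $e^{-t_1S}S^Je^{-t_2\bar S}S^Je^{-t_3S}$. All the exponentials are contractions, so the difference is transverse, with constants $O(1+t^2)$. It is supported on $\mathcal V+J\mathcal V$. The same holds for $S'$.

Put $\mathcal W_J=(I-\Pi)J\mathcal V$. Since $h\in\mathcal V'$ and $|h|=O(\sqrt m)$, formula (11) gives two conclusions.

- The vector $\mu_J-\mu$ is within $O(m^{-1/2})$ of a bounded vector in $\mathcal W_J$.
- In Frobenius norm, $\Sigma_J-\Sigma$ is within $O(m^{-1/2})$ of a bounded matrix supported on $\mathcal W_J$. Here we use that the scalar in the covariance integral changes by $O((1+t^2)/m)$.

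The matrix $\Sigma$ preserves $\mathcal V$ and is scalar on $\mathcal V^\perp$. Both $\Sigma$ and $\Sigma_J$ lie between $\alpha^2I$ and $O(1)I$. After standardizing the real law, the complex law is therefore $\mathcal N(a,I+B)$, where $|a|$, $\|B\|_F$ and $\|(I+B)^{-1}\|$ are $O(1)$. Moreover, $a$ and $B$ are supported on $\mathcal W_J$ up to $o(1)$.

Let $a',B'$ correspond to $J'$. By the observation after Lemma A.9, $\mathcal W_J$ and $\mathcal W_{J'}$ are asymptotically orthogonal. Thus $a^\top a'$, $|Ba'|$, $|B'a|$ and $\|BB'\|_*$ are all $o(1)$. With probability tending to one, $(I+B)^{-1}+(I+B')^{-1}-I$ is positive definite. Writing $\Gamma=(I-BB')^{-1}$, a Gaussian integral gives
$$\mathbb E\big[\varphi_j^J\varphi_j^{J'}\mid\text{past},J,J'\big]=\sqrt{\det\Gamma}\,\exp\Big(a'^\top\Gamma a+\tfrac12a'^\top\Gamma Ba'+\tfrac12a^\top B'\Gamma a\Big)=1+o(1). \tag{12}$$

**Averaging over the pairings.** We claim that $\Phi_J$ is tight under the complex law. Suppose this holds for the product of the first $j-1$ factors. Then events of vanishing real probability that involve only $J$ and the observations so far also have vanishing complex probability. The bounds on $a$, $B$ and $(I+B)^{-1}$ therefore hold under the complex law too. This makes $\varphi_j^J$ tight, and the claim follows by induction.

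Given $\varepsilon>0$, choose a constant $C_\varepsilon$ such that $\tilde Z=\mathbb E_J[\Phi_J\mathbf 1\{\Phi_J\le C_\varepsilon\}]$ has mean at least $1-\varepsilon$ under the real law. By (12), there are $\varepsilon_n\to0$ such that all $r$ conditional moments are at most $1+\varepsilon_n$, outside an event of probability $o(1)$. Conditioning successively gives
$$\mathbb E\tilde Z^2\le(1+\varepsilon_n)^r+C_\varepsilon^2\,o(1)=1+o(1).$$
Hence $D_n^{\rm tr}\le\mathbb E|1-\tilde Z|\le\sqrt{2\varepsilon}+o(1)$. Since $\varepsilon$ is arbitrary, part 1 follows. ∎
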